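\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\dist}{dist}

\title{A test of polynomial size for singular points of accessibility:\\
$\exists\R$-completeness and the accessibility index\\ of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
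\maketitle

\begin{abstract}
For a control-affine polynomial system of degree at most $d$ in $n$ states, the accessibility rank test can require Lie brackets of depth $d^n$. We show that, for every $k$, the set where the test of depth $k$ fails is determined by the first $2n$ derivatives of the Hamiltonians of the system along one auxiliary vector field. The depth enters only as the exponent of a scaling parameter. For systems with rational coefficients, this turns the existence of a singular point of accessibility into an existential sentence over the reals of polynomial length. Hence deciding accessibility from every point is $\forall\R$-complete. The exact accessibility index of such a system is found by deciding $O(n\log(2nd))$ existential--universal sentences of polynomial length. We also prove that every bracket is a combination, with locally bounded coefficients, of brackets of depth at most $(5nd)^n$. The same results hold for strong accessibility.
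\end{abstract}

\section{Introduction}

A control system is accessible from a state if the set of states that it can reach from there has an interior point. For analytic systems this happens exactly when the Lie brackets of the system vector fields span the tangent space at that state \cite{SJ}. There are infinitely many brackets, so two questions arise before the criterion can be used as a test. One is to locate the set $S_\infty$ of singular points, from which the system is not accessible. The other is to find the accessibility index $r^*$, the least depth of brackets that separates these points from all others.

For generically accessible polynomial systems, Sarafrazi, Kotta and Bartosiewicz \cite{SKB} answered both questions constructively. Let $S_k$ be the set where the brackets of depth at most $k$ fail to span. Their main theorem characterizes $S_\infty$ by invariance, and identifies $r^*$ as the first $k$ for which the ideal of $S_k$ is nonzero and invariant under the system vector fields. The resulting algorithm raises $k$ by one at a time and computes a real radical at each step. They also obtain $S_\infty$ from ascending chains of ideals and of modules. Termination comes from the Noetherian property, and no complexity bound is given.

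Bounds on $r^*$ in terms of the dimension $n$ and the degree $d$ are known as bounds on the degree of nonholonomy. Risler \cite{Risler} treated the plane, Gabrielov \cite{Gab95} arbitrary dimension, and Gabrielov, Jean and Risler \cite{GJR} dimension three. Gabrielov \cite{Gab99} then obtained the bound $2^{O(n^2)}d^{2n}$. Inserting the multiplicity estimate of Binyamini \cite{Bin} into his argument gives $2^{n^2+O(n\log n)}d^n$. For chains of ideals generated by Lie derivatives, the bounds of Novikov and Yakovenko \cite{NY} and of Clemente \cite{Cle} are doubly exponential in $n$.

Less is known about the cost of the test. Sontag \cite{Son} gave a polynomial time accessibility test for subsystems of bilinear systems. Clemente \cite{Cle} decided in doubly exponential space the related problem of whether all iterated Lie derivatives of a polynomial vanish at a given point. For general polynomial systems, Gabrielov's bound together with standard algorithms of linear and real algebra gives exponential time, and we know of no better published bound. Since $r^*$ can exceed $d^n$ (Example~\ref{ex:lower}), no improvement of the depth bounds can make the list of brackets short.

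This paper replaces the list by an object of polynomial size. We lift the system to the cotangent bundle, multiply its vector fields by a parameter $\eps$, and drive it by inputs that are polynomials in time. We take the first $2n$ time derivatives of the Hamiltonians and divide them by $\eps^{k+1}$. Theorem~\ref{thm:structure} recovers $S_k$ from the limits of these quantities as $\eps\to0$. The number of derivatives does not depend on $k$, and $\eps^{k+1}$ costs only $O(\log (k+2))$ multiplications. Generic accessibility is not assumed.

For systems with rational coefficients this gives our main result, Theorem~\ref{thm:main}. Deciding whether $S_\infty$, or $S_k$ with $k$ written in binary, meets a given semialgebraic set is complete for the existential theory of the reals. In particular, accessibility from every point is $\forall\R$-complete: up to polynomial time reductions, it is the same problem as deciding that a system of quadratic equations has no real solution. The hardness is elementary, and the upper bound is the new part. The exact index is found by bisection with $O(n\log(2nd))$ existential--universal sentences, and therefore in polynomial space.

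The same scaling yields
\[
r^*\le(5nd)^n
\]
for arbitrary real coefficients. This reduces the factor in front of $d^n$ from $2^{n^2+O(n\log n)}$ to $(5n)^n$, although for $n=2,3$ the special estimates of \cite{Risler,GJR} have better constants. We prove the bound in a form that remains uniform near $S_\infty$: all brackets are combinations of those of depth at most $(5nd)^n$ with locally bounded coefficients (Theorem~\ref{thm:depth}).

Several ideas are borrowed. The use of invariant sets in place of single points follows \cite{SKB}, although our invariant sets are divisors in a blow-up, as in the theory of Rees valuations \cite{HS}. That a deformation and a number of derivatives bounded by the dimension can determine an arbitrarily high order of vanishing was discovered by Gabrielov \cite{Gab99}, for one vector field and by means of Euler characteristics. Lemma~\ref{lem:generic} is a form of the principle that generic inputs are universal for observability \cite{Sus}. The methods for removing infinitesimal and generic quantifiers come from Koiran \cite{Koi} and from B\"urgisser and Cucker \cite{BC}.

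Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:generic} compares polynomial inputs with arbitrary ones. The main results are proved in Section~\ref{sec:poly}, and Section~\ref{sec:nonpoly} treats systems that can be immersed into polynomial ones. The Appendix collects the algebraic facts that we use.

\section{Preliminaries}\label{sec:prelim}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in\R^n,
\end{equation}
with $m\ge1$ and inputs in a nonempty open subset of $\R^m$, and we write $g_0=f$. Except in Section~\ref{sec:nonpoly}, the components of $g_0,\dots,g_m$ are real polynomials of degree at most $d$, where $d\ge1$. Our convention is $[X,Y]=\frac{\partial Y}{\partial x}X-\frac{\partial X}{\partial x}Y$. For a word $w=i_1\cdots i_r$ in the letters $0,\dots,m$, possibly empty, and an index $l$ in the set $\Lambda=\{0,\dots,m\}$, put
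\[
g_{w,l}=[g_{i_1},[\dots,[g_{i_r},g_l]\dots]].
\]
This bracket has \emph{depth} $|w|=r$ and degree at most $(r+1)d$. The $g_{w,l}$ span the Lie algebra generated by $g_0,\dots,g_m$.

\begin{definition}
For $k\in\N\cup\{\infty\}$, let $C^k(x)$ be the span of the vectors $g_{w,l}(x)$ with $|w|\le k$ and $l\in\Lambda$, and let $S_k=\{x\in\R^n:\dim C^k(x)<n\}$. The \emph{accessibility index over} a set $\X\subset\R^n$, denoted by $r^*(\X)$, is the least $k\ge0$ with $S_k\cap\X=S_\infty\cap\X$. We write $r^*=r^*(\R^n)$.
\end{definition}

The sets $S_k$ are closed and decrease with $k$. By \cite{SJ}, the system is accessible from $x$ if and only if $x\notin S_\infty$.

To express the rank condition by Lie derivatives, put $N=2n$ and $z=(x,p)\in\C^N$. Define the Hamiltonians $h_l=p^Tg_l(x)$ and derivations $H_0,\dots,H_m$ of $\C[z]$ by
\[
H_ix=g_i(x),\qquad H_ip=-\Big(\frac{\partial g_i}{\partial x}\Big)^{T}p .
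\]
Then $H_i(p^TY)=p^T[g_i,Y]$ for every polynomial vector field $Y$. Hence $H_wh_l=p^Tg_{w,l}(x)$, where $H_w=H_{i_1}\cdots H_{i_r}$. Let
\[
W_k=\{z\in\C^N: H_wh_l(z)=0\text{ for all }|w|\le k,\ l\in\Lambda\}.
\]
With $\Sph$ the unit sphere of $\R^n$, we have for real $x$
\begin{equation}\label{eq:lift}
x\in S_k\iff (x,p)\in W_k\text{ for some }p\in\Sph .
\end{equation}
All derivations below are $\C$-linear, and $|\cdot|$ and $\dist$ refer to the Euclidean norm.

The class $\exists\R$ consists of the problems that reduce in polynomial time to the truth of existential first-order sentences over the ordered field $\R$ with integer coefficients. Their complements form $\forall\R$. Sentences with an existential block followed by a universal block define $\exists\forall\R$ in the same way. All three classes lie in PSPACE \cite{Ren}. A set defined by an existential formula can be rewritten in polynomial time as the projection of the real zero set of a system of quadratic polynomials, and real solvability of quadratic systems is $\exists\R$-complete \cite{SS}.

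In statements about complexity, $n$ and $m$ are part of the input, and the $n(m+1)$ components of the $g_i$ are given by division-free arithmetic circuits with rational constants. This includes the usual encodings by lists of monomials. A degree bound $d$, with $\log_2d$ at most the input length, can be read off the circuits.

\section{Polynomial versus arbitrary inputs}\label{sec:generic}

Suppose that a $\C$-algebra carries derivations $D_0,\dots,D_m$. Adjoin indeterminates $u=(u_{i,j})$, where $0\le i\le m$ and $0\le j<N$. Let the $D_i$ annihilate them, write $\partial_{i,j}=\partial/\partial u_{i,j}$, and put
\begin{equation}\label{eq:xi}
\xi=\sum_{i=0}^m u_{i,0}D_i+\sum_{i=0}^m\sum_{j=0}^{N-2}u_{i,j+1}\,\partial_{i,j}.
\end{equation}
This is the time derivative when $D_i$ is driven by the input $\sum_{j<N}u_{i,j}t^j/j!$. The drift also receives an input, which is harmless because only the rank condition is at stake. We have
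\begin{equation}\label{eq:comm}
[\partial_{i,j},\xi]=\partial_{i,j-1}\quad(j\ge1),\qquad[\partial_{i,0},\xi]=D_i .
\end{equation}
The two lemmas of this section allow us to pass from the family $D_0,\dots,D_m$ to the single derivation $\xi$ and back.

\begin{lemma}\label{lem:generic}
Let $F$ be a field of transcendence degree $N$ over $\C$ with derivations $D_0,\dots,D_m$. Let $\Phi\subset F$ be such that the elements $D_w\varphi$, for all words $w$ and all $\varphi\in\Phi$, generate $F$ over $\C$. Then $F(u)$ is algebraic over the field generated over $\C(u)$ by the $\xi^j\varphi$ with $\varphi\in\Phi$ and $j<N$.
\end{lemma}

\begin{proof}
Let $L_r$ be generated over $\C(u)$ by the $\xi^j\varphi$ with $j<r$, and let $\bar L_r$ be its algebraic closure in $F(u)$. The transcendence degree of $F(u)$ over $\C(u)$ is $N$, so $\bar L_{r+1}=\bar L_r$ for some $r\le N$. Since $\xi L_r\subset L_{r+1}$, Proposition~\ref{prop:closure} shows that $\bar L_r$ is stable under $\xi$. It contains $\Phi$, hence every $\xi^j\varphi$, and so it equals $\bar L_N$.

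For $j<N$, the element $\xi^j\varphi$ does not involve the variables $u_{i,N-1}$. Thus $\partial_{i,N-1}$ preserves $L_N$, and therefore $\bar L_N$. By \eqref{eq:comm}, each $D_i$ preserves $\bar L_N$. Consequently $\bar L_N$ contains all $D_w\varphi$ and equals $F(u)$.
\end{proof}

From now on $\eps$ is a further indeterminate, and
\[
D_i=\eps H_i,\qquad D_i\eps=0 .
\]
Put $K_0=\C(\eps,z)$ and $K=K_0(u)$. By a \emph{divisorial valuation ring} of a function field we mean the local ring of a prime divisor on a normal complex variety with that function field.

\begin{lemma}\label{lem:back}
Let $O$ be a divisorial valuation ring of $K$ whose maximal ideal $\fn$ contains $\eps$. Suppose that the $u_{i,j}$ and $N$ further elements $\varphi_1,\dots,\varphi_N$ lie in $O$, and that their residues, taken together, are algebraically independent over $\C$. If $\xi\varphi_a\in O$ for $a=1,\dots,N$, then every $D_i$ maps $O\cap K_0$ into itself.
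\end{lemma}

\begin{proof}
The elements $\eps,u,\varphi$ form a transcendence basis of $K$. Let $\mathcal D$ be the space of derivations of $K$ that annihilate $\eps$. Such a derivation is determined by its values on $u$ and $\varphi$. Let $\mathcal T\subset\mathcal D$ be the $O$-module of those for which all these values lie in $O$. By assumption, $\xi\in\mathcal T$.

We first check that every $\delta\in\mathcal T$ preserves $O$ and $\fn$. At a general point of the divisor, the variety and the divisor are smooth, and $(u,\varphi)$ restrict to local coordinates on the divisor. Moreover, $\eps$ is a positive power of a holomorphic local equation $s$ of the divisor. Thus $(s,u,\varphi)$ are local coordinates and $\delta s=0$. So $\delta$ is a holomorphic vector field tangent to the divisor at its general points, which proves the assertion. It follows that $\mathcal T$ is closed under commutators.

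The operator $\nabla\delta=[\delta,\xi]$ therefore acts on $\mathcal D/\mathcal T$, and
\begin{equation}\label{eq:leibniz}
\nabla(c\delta)=c\nabla\delta-(\xi c)\delta\qquad(c\in O).
\end{equation}
Fix $i$ and put $\delta_j=\nabla^j\partial_{i,N-1}$. By \eqref{eq:comm}, $\delta_j=\partial_{i,N-1-j}$ for $j<N$, and $\delta_N=D_i$. By induction, $\delta_j$ annihilates $u$ for all $j\ge N$. Hence all $\delta_j$ take values in $O$ on $u$. Choose $r$ with $\eps^r\delta_0\in\mathcal T$. Since $\xi\eps=0$, we get $\eps^r\delta_j\in\mathcal T$ for all $j$.

Let $\mathcal M\subset\mathcal D/\mathcal T$ be the $O$-module generated by the classes of all $\delta_j$. Evaluation on $\varphi_1,\dots,\varphi_N$ embeds $\mathcal M$ in $(\eps^{-r}O/O)^N$. As $O$ is a principal ideal domain, $\mathcal M$ has a generating set of at most $N$ elements, and $\dim_{O/\fn}\mathcal M/\fn\mathcal M\le N$.

Let $\mathcal M_j$ be the submodule generated by $\fn\mathcal M$ and the classes of $\delta_0,\dots,\delta_{j-1}$. Then $\mathcal M_{j+1}=\mathcal M_j$ for some $j\le N$. By \eqref{eq:leibniz} and $\xi\fn\subset\fn$, we have $\nabla\mathcal M_j\subset\mathcal M_{j+1}$. So this $\mathcal M_j$ is stable under $\nabla$ and contains the class of $\delta_0$, which forces $\mathcal M_j=\mathcal M$. By Nakayama's lemma, the classes of $\delta_0,\dots,\delta_{N-1}$ generate $\mathcal M$. In particular,
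\[
D_i-\sum_{j<N}c_j\,\partial_{i,j}\in\mathcal T\qquad\text{for some }c_j\in O .
\]
This derivation preserves $O$ and agrees with $D_i$ on $K_0$. Since $D_iK_0\subset K_0$, the lemma follows.
\end{proof}

\section{Polynomial systems}\label{sec:poly}

\subsection{Singular points of accessibility}

Fix $k\in\N$ and put
\begin{equation}\label{eq:y}
y_{l,j}=\eps^{-k-1}\,\xi^jh_l,\qquad l\in\Lambda,\quad 0\le j\le N .
\end{equation}
Let $\Gamma_k^\circ$ be the graph of these functions over the set of all complex $(\eps,u,z)$ with $\eps\ne0$. Let $\Gamma_k$ be its closure in the affine space with coordinates $(\eps,u,z,y)$. The Euclidean and Zariski closures agree. The variety $\Gamma_k$ is irreducible, with coordinate ring $B=\C[\eps,u,z,y]\subset K$. Every irreducible component of $\Gamma_k\cap\{\eps=0\}$ has codimension one in $\Gamma_k$, and hence dimension $(m+2)N$.

\begin{definition}
An \emph{admissible projection} is a map $\pi=(u,\varphi_1,\dots,\varphi_N)$ to $\C^{(m+2)N}$ in which each $\varphi_a$ is a coordinate of $z$ or one of the $y_{l,j}$ with $j<N$. A component $E$ of $\Gamma_k\cap\{\eps=0\}$ is \emph{principal} if $\pi(E)$ is Zariski dense for some admissible $\pi$.
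\end{definition}

Thus the last derivatives $y_{l,N}$ have to stay finite on $E$, but they may not be used as coordinates.

\begin{theorem}\label{thm:structure}
For every polynomial system \eqref{eq:sys} and every $k\in\N$, the set $W_k$ is the image of the union of the principal components under $(\eps,u,z,y)\mapsto z$. Hence $x\in S_k$ if and only if, for some $p\in\Sph$, a principal component contains a point above $(x,p)$.
\end{theorem}

\begin{proof}
Let $E$ be principal, with a dominant admissible projection $(u,\varphi)$. Proposition~\ref{prop:divisor} gives a divisorial valuation ring $(O,\fn)$ of $K$ such that $B\subset O$ and $\fn\cap B$ is the ideal of $E$. We have $\xi\varphi_a\in B$, since $\xi z$ is polynomial and $\xi y_{l,j}=y_{l,j+1}$ for $j<N$. So Lemma~\ref{lem:back} applies. As $y_{l,0}\in O\cap K_0$, we obtain
\[
D_wy_{l,0}=\eps^{|w|-k-1}H_wh_l\in O
\]
for every word $w$. For $|w|\le k$ this gives $H_wh_l\in\fn$. Therefore $E$ projects into $W_k$.

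For the converse, let
\[
A=\C[\eps,z]\big[\eps^{|w|-k-1}H_wh_l:\ |w|\le k,\ l\in\Lambda\big]\subset\C[\eps,\eps^{-1},z].
\]
This is a finitely generated domain of dimension $N+1$. It contains $D_wy_{l,0}$ for all words $w$, because these elements are polynomials when $|w|>k$. Hence $A$ is stable under the $D_i$, and $B\subset A[u]$.

Let $z^0\in W_k$. The substitution $z=z^0$ maps $A$ into $\C[\eps]$. Putting $\eps=0$ afterwards gives a homomorphism $\lambda:A\to\C$. Choose a prime $\fq\subset\ker\lambda$ that is minimal over $\eps A$. By Proposition~\ref{prop:divisor}, the field $F=\Frac(A/\fq)$ has transcendence degree $N$, and the $D_i$ act on it.

Apply Lemma~\ref{lem:generic} to the set $\Phi$ of residues of the coordinates of $z$ and of the $y_{l,0}$. The residue of $\xi z$ is zero, since $\xi z$ is divisible by $\eps$. So $F(u)$ is algebraic over the field generated over $\C(u)$ by the residues of $z$ and of the $y_{l,j}$ with $j<N$. Consequently $N$ of these residues are algebraically independent over $\C(u)$. The prime ideal $B\cap\fq A[u]$, which contains $\eps$, therefore defines a subvariety of $\Gamma_k\cap\{\eps=0\}$ with a dominant admissible projection. By dimension, it is a principal component. Extending $\lambda$ by $u\mapsto0$ and restricting to $B$ gives a point of this component above $z^0$.

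The last assertion follows from \eqref{eq:lift}.
\end{proof}

\begin{example}
The proof applies to arbitrary polynomial derivations and polynomials, so the mechanism can be seen with $N=1$, one derivation $H=\partial/\partial z$, and $h=z^\mu$, $\mu\ge1$. Here
\[
y_0=z^\mu/\eps^{k+1},\qquad y_1=\mu u y_0\,\eps/z .
\]
On $\eps=0$ we have $z=0$, so $u$ and $y_0$ must vary freely on a principal component. If $y_0$ has a nonzero limit, then $|z|$ is of order $|\eps|^{(k+1)/\mu}$. For $u\ne0$, the last derivative $y_1$ then stays bounded exactly when $\mu>k$. This is the condition $0\in W_k$, and one derivative was enough to detect it.
\end{example}

\subsection{A bound on the accessibility index}

To apply Theorem~\ref{thm:structure} to $S_\infty$ we need a value of $k$ with $S_k=S_\infty$. Put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(n,d)=(2n-1)\binom{2n-1}{n}(n+1)^nd^n .
\end{equation}
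Then $\kappa\le(5nd)^n$. Indeed, for $n=1,2,3,4$ the values of $\kappa/d^n$ are $2$, $81$, $3200$ and $153125$. For $n\ge5$, the numbers $a_n=(2n-1)\binom{2n-1}{n}5^{-n}$ satisfy
\[
a_5=\frac{1134}{3125}<\frac1e,\qquad\frac{a_{n+1}}{a_n}=\frac{2(2n+1)^2}{5(2n-1)(n+1)}<1,
\]
and $(1+1/n)^n<e$.

\begin{theorem}\label{thm:depth}
Consider a polynomial system \eqref{eq:sys} of degree at most $d$. For every bracket $Y=g_{w',l'}$ and every compact set $\mathcal K\subset\R^n$, there is a constant $c$ such that each $x\in\mathcal K$ admits a representation
\[
Y(x)=\sum_{|w|\le\kappa,\ l\in\Lambda}c_{w,l}(x)\,g_{w,l}(x),\qquad\sum_{w,l}|c_{w,l}(x)|\le c .
\]
In particular, $C^\kappa(x)=C^\infty(x)$ for all $x$, $S_\kappa=S_\infty$, and $r^*\le\kappa\le(5nd)^n$.
\end{theorem}

\begin{proof}
Choose $b>\kappa$ such that the brackets of depth at most $b$ generate the $\R[x]$-module spanned by all brackets. Put $\beta_j(z)=\max\{|H_wh_l(z)|:|w|\le j,\ l\in\Lambda\}$. It suffices to prove
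\begin{equation}\label{eq:domination}
\beta_b\le c'\beta_\kappa\quad\text{on }\mathcal K\times\Sph
\end{equation}
for some $c'$. For then $|p^TY(x)|\le c\beta_\kappa(x,p)$ on $\mathcal K\times\Sph$ for some $c$. By the separation theorem, $Y(x)$ then lies in $c$ times the convex hull of the vectors $\pm g_{w,l}(x)$ with $|w|\le\kappa$.

Suppose that \eqref{eq:domination} fails, and take $z_\nu\in\mathcal K\times\Sph$ with $\beta_b(z_\nu)>\nu\beta_\kappa(z_\nu)$. Pass to a subsequence on which the same coordinate $p_s$ of $p$ has the largest modulus, and on which all ratios $H_wh_l(z_\nu)/\beta_b(z_\nu)$ with $|w|\le b$ converge. Among the polynomials $H_wh_l$ whose ratio has a nonzero limit, choose one, $\psi$, with the least length $k=|w|$. Then $\kappa<k\le b$. Along the sequence, $H_wh_l/\psi$ is bounded for $|w|\le b$ and tends to zero for $|w|<k$. We shall show that $k\le\kappa$.

\emph{Step 1: an invariant divisor.}
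The polynomial ring $R=\C[x,p/p_s,\eps]$ has $2n$ variables and is stable under the $D_i$. Put $\omega=\eps^k\psi$, which is one of the $D_wh_l$, and let
\[
A=R\big[D_wh_l/\omega:\ \text{all }w,l\big]\subset\Frac R .
\]
By the choice of $b$, the elements with $|w|\le b$ suffice to generate $A$ over $R$. The identity
\begin{equation}\label{eq:quotient}
\frac{D_iP}{Q}=D_i\Big(\frac PQ\Big)+\frac PQ\cdot\frac{D_iQ}{Q},
\end{equation}
with $Q=\omega$, shows that $A$ is stable under the $D_i$. If $\eps_\nu>0$ tends to zero slowly enough, the generators $\eps^{|w|-k}H_wh_l/\psi$ with $|w|\le b$ are bounded along $(z_\nu,\eps_\nu)$. Then every element of $A$ is bounded along this sequence, so $1/\eps\notin A$.

Let $\fq$ be a minimal prime over $\eps A$. By Proposition~\ref{prop:divisor}, $\fq$ is stable under the $D_i$, the field $F=\Frac(A/\fq)$ has transcendence degree $2n-1$, and there is a discrete valuation $v$ of $\Frac R$ that is nonnegative on $A$ and has centre $\fq$.

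If all $h_l/\omega$ belonged to $\fq$, then by \eqref{eq:quotient} so would all $D_wh_l/\omega$, including $\omega/\omega=1$. So $h/\omega\notin\fq$ for one of the Hamiltonians $h=h_{l_0}$. Put $\chi_0=h/p_s$. Since $\psi/p_s\in R$,
\begin{equation}\label{eq:slope}
v(\chi_0)=v(\eps^k\psi/p_s)\ge k\,v(\eps).
\end{equation}

\emph{Step 2: coordinates of small depth on the divisor.}
The ratios $D_wh_l/h$ lie in $A_\fq$. Together with the coordinates $x$ and $p/p_s$, their residues generate $F$. Let $F_j$ be the subfield generated over $\C$ by the residues of the coordinates and of the ratios with $|w|\le j$. The $D_i$ annihilate the residues of the coordinates. So \eqref{eq:quotient}, with $Q=h$, gives $D_iF_j\subset F_{j+1}$ for $j\ge0$.

Suppose that $F_{j+1}$ is algebraic over $F_j$. By Proposition~\ref{prop:closure}, the algebraic closure of $F_j$ in $F$ is stable under the $D_i$. It contains $F_1$, so by \eqref{eq:quotient} it contains the residues of all ratios and equals $F$. It follows that $F_j$ has transcendence degree at least $\min(j,2n-1)$. We can therefore choose $\varphi_1,\dots,\varphi_{2n-1}$ with algebraically independent residues, such that $\varphi_a$ is either a coordinate or a ratio $D_wh_l/h$ with $|w|\le a$.

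Put $\chi_a=\varphi_a$ in the first case and $\chi_a=H_wh_l/p_s$ in the second. Then
\begin{equation}\label{eq:chi}
\chi_a=\varphi_a\,\chi_0^{\theta_a}\,\eps^{-j_a},\qquad\theta_a\in\{0,1\},\quad0\le j_a\le a\qquad(1\le a\le2n-1).
\end{equation}
For $0\le a\le2n-1$, the function $\chi_a$ is a polynomial of degree at most $(a+1)d$ in $x$ and at most one in $p/p_s$, and it does not involve $\eps$.

\emph{Step 3: an algebraic relation.}
The $2n$ elements $\varphi_1,\dots,\varphi_{2n-1},\eps$ are algebraically independent and lie in $\C(\chi_0,\dots,\chi_{2n-1},\eps)$. So the polynomial map $\chi:\C^{2n-1}\to\C^{2n}$ is generically finite onto a dense subset of a hypersurface $\{G=0\}$, with $G$ irreducible. A general line meets this hypersurface in $\deg G$ points, each with a finite nonempty preimage. The preimage of the line is given by equations $\chi_a=b_a\chi_0+c_a$, $1\le a\le2n-1$. Proposition~\ref{prop:bezout} and Maclaurin's inequality give
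\[
\deg G\le d^n\,e_n(2,3,\dots,2n)\le\binom{2n-1}{n}(n+1)^nd^n ,
\]
where $e_n$ is the elementary symmetric polynomial of degree $n$.

Substitute \eqref{eq:chi} into $G(\chi)=0$. Different monomials of $G$ give different monomials in $\varphi,\chi_0,\eps^{-1}$. We obtain
\[
\sum_{\alpha,\beta}G_{\alpha\beta}(\varphi)\,\chi_0^\alpha\,\eps^{-\beta}=0,\qquad0\le\beta\le(2n-1)\deg G\le\kappa,
\]
with complex polynomials $G_{\alpha\beta}$ that are not all zero. By the independence of the residues, $v(G_{\alpha\beta}(\varphi))=0$ whenever $G_{\alpha\beta}\neq0$. Two nonzero terms of the sum must have the same valuation, so
\[
(\alpha-\alpha')\,v(\chi_0)=(\beta-\beta')\,v(\eps)\quad\text{for some }(\alpha,\beta)\ne(\alpha',\beta').
\]
Since $v(\eps)>0$, we have $\alpha\ne\alpha'$, and hence $v(\chi_0)\le\kappa v(\eps)$. With \eqref{eq:slope} this gives $k\le\kappa$, a contradiction.
\end{proof}

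\begin{remark}
The coefficients in Theorem~\ref{thm:depth} are locally bounded, but they need not be polynomials. The theorem does not bound the integer $\hat r$ of \cite{SKB}, at which the chain of $\R[x]$-modules stabilizes.
\end{remark}

The exponent of $d$ cannot be lowered, as the following variant of the familiar triangular examples shows.

\begin{example}\label{ex:lower}
For $n\ge2$ let
\[
f=\frac{\partial}{\partial x_1}+\sum_{j=1}^{n-1}x_j^d\frac{\partial}{\partial x_{j+1}},\qquad g_j=x_n^d\frac{\partial}{\partial x_{j+1}}\quad(1\le j\le n-1),
\]
and put $\mu=d+d^2+\dots+d^n$. Along the trajectory of $f$ from the origin, $x_n^d=ct^\mu$ with $c>0$. Choose local coordinates $t=x_1$ and $s\in\R^{n-1}$, centred at the origin, in which $f=\partial/\partial t$. Then $g_j=(ct^\mu+O(|s|))V_j$, where $V_1,\dots,V_{n-1}$ form a frame of the $s$-directions.

Give $t$ the weight $1$ and each coordinate of $s$ the weight $\mu+1$. Each of $f,g_1,\dots,g_{n-1}$ lowers the weighted order of a function by at most one. So no bracket of depth less than $\mu$ has an $s$-component at the origin. On the other hand, $\mathrm{ad}_f^{\mu}g_j(0)=\mu!\,cV_j(0)$. The system is therefore accessible from the origin, and $r^*\ge\mu>d^n$.
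\end{example}

\subsection{A test of polynomial size}

Theorem~\ref{thm:structure} involves a closure and a condition on dimension. We now express both by existential quantifiers, using small parameters. A statement holds \emph{for successively small} $t_1,\dots,t_L$ if it holds under the prefix
\[
\exists c_1>0\ \forall t_1\in(0,c_1)\ \cdots\ \exists c_L>0\ \forall t_L\in(0,c_L).
\]
If two statements hold in this sense, so does their conjunction. A nonzero real polynomial does not vanish for successively small values of its variables (see the Appendix).

Put $M=2(m+2)N$, and identify the target of the admissible projections with $\R^M$. Let $\mathbf t=(\sigma,a,\tau)$, where $\sigma,\tau$ are scalars and $a=(a_0,\dots,a_M)\in(\R^M)^{M+1}$, with the entries of $a$ listed in a fixed order. For $\zeta\in\R^N$ and $\eta>0$, let $\Theta_k(\zeta;\eta,\mathbf t)$ be the following statement: there are an admissible projection $\pi$, a vector $b\in\R^M$ and points $\gamma_0,\dots,\gamma_M\in\Gamma_k^\circ$ such that, for all $i$,
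\begin{equation}\label{eq:theta}
|\eps(\gamma_i)|<\tau,\qquad\sigma|\gamma_i|<1,\qquad|z(\gamma_i)-\zeta|<\eta,\qquad|\pi(\gamma_i)-b-a_i|<\tau .
\end{equation}

\begin{lemma}\label{lem:approx}
Let $k\in\N$.
\begin{enumerate}
\item[(a)] Given circuits with rational constants for \eqref{eq:sys}, and $k$ in binary, an existential formula for $\Theta_k$ can be constructed in polynomial time.
\item[(b)] Let $Q\subset\R^N$ be compact and let $\eta>0$. For successively small $\mathbf t$, every $\zeta\in Q\cap W_k$ satisfies $\Theta_k(\zeta;\eta,\mathbf t)$, and every $\zeta\in\R^N$ that satisfies $\Theta_k(\zeta;\eta,\mathbf t)$ has $\dist(\zeta,W_k)\le2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} The value of $\xi^jh_l$ at $(\eps,u,z)$ is $j!$ times the coefficient of $t^j$ in $h_l(Z(t))$, where
\[
\dot Z=\eps\sum_{i=0}^m\Big(\sum_{r<N}u_{i,r}\frac{t^r}{r!}\Big)(H_iz)(Z),\qquad Z(0)=z .
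\]
Differentiating the given circuits gate by gate gives circuits of polynomial size for $H_iz$. The series $Z(t)$ modulo $t^{N+1}$ is obtained by $N$ Picard iterations, in which every operation on truncated series costs $O(N^2)$ scalar operations. So all $\xi^jh_l$ with $j\le N$ have circuits of polynomial size. The same is true of $\eps^{k+1}$, by repeated squaring.

With two real variables for each gate, the conditions $\eps\ne0$ and $\eps^{k+1}y_{l,j}=\xi^jh_l$ that define $\Gamma_k^\circ$ become an existential formula of polynomial length. The choice of $\pi$ is expressed by $N$ disjunctions, one for each $\varphi_a$. Squaring the inequalities \eqref{eq:theta} makes them polynomial.

\emph{(b)} For the first assertion, cover $Q\cap W_k$ by finitely many open balls of radius $\eta/2$ with centres in $W_k$. It is enough to treat the points $\zeta$ of one ball. By Theorem~\ref{thm:structure}, some principal component $E$ contains a point $\gamma$ above its centre. Let $\Omega$ be the open ball of radius $\eta/2$ about $\gamma$, and let $\pi$ be admissible and dominant on $E$. The map $\pi|_E$ is locally biholomorphic on a dense open subset of $E$. Hence $\pi(E\cap\Omega)$ has an interior point $b$.

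Take $\sigma$ so small that $\sigma(|\gamma|+\eta)<1$. If all entries of $a$ are small enough, there are $\gamma_i'\in E\cap\Omega$ with $\pi(\gamma_i')=b+a_i$. For any $\tau>0$, points $\gamma_i\in\Gamma_k^\circ\cap\Omega$ close enough to the $\gamma_i'$ satisfy \eqref{eq:theta} for all $\zeta$ in the chosen ball.

For the second assertion, let $V\subset\R^M$ be the union of the images of all nonprincipal components under all admissible projections. It is semialgebraic, of dimension at most $M-1$. Call $a$ \emph{exceptional} if there is $b\in\R^M$ with $b+a_i\in V$ for $i=0,\dots,M$. The exceptional $a$ form a linear image of $V^{M+1}\times\R^M$, of dimension at most
\[
(M+1)(M-1)+M=M(M+1)-1 .
\]
So they lie in the zero set of a nonzero polynomial, and $a$ is not exceptional when its entries are successively small.

Fix $\sigma>0$ and a nonexceptional $a$. Suppose that, for a sequence $\tau\to0$, there are points $\zeta$ that satisfy $\Theta_k$ and have $\dist(\zeta,W_k)>2\eta$. By \eqref{eq:theta}, the witnesses $\gamma_i$ and $b$ are bounded. Along a subsequence, $\pi$ is constant and the witnesses converge. Their limits satisfy
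\[
\gamma_i\in\Gamma_k\cap\{\eps=0\},\qquad\pi(\gamma_i)=b+a_i,\qquad\dist(z(\gamma_i),W_k)\ge\eta .
\]
By Theorem~\ref{thm:structure}, no $\gamma_i$ lies on a principal component. Thus $b+a_i\in V$ for all $i$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let the input consist of a polynomial system \eqref{eq:sys}, given by circuits with rational constants, a set $\X\subset\R^n$, given by an existential formula with rational coefficients, and $k\in\N\cup\{\infty\}$, written in binary when finite.
\begin{enumerate}
\item[(a)] Deciding whether $S_k\cap\X\ne\emptyset$ is $\exists\R$-complete. Deciding whether the system is accessible from every point of $\R^n$ is $\forall\R$-complete. Both hardness statements hold already for driftless systems of degree two.
\item[(b)] Deciding whether $r^*(\X)>k$ is in $\exists\forall\R$. The index $r^*(\X)$ can be computed in polynomial time with $O(n\log(2nd))$ queries to $\exists\forall\R$, and hence in polynomial space. If the system is accessible from every point of $\X$, queries to $\exists\R$ suffice.
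\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:depth} we may replace $k=\infty$ by $\kappa$, whose binary length $O(n\log(2nd))$ is polynomial in the input length. Write $\X$ as the projection of a real algebraic set. For $\rho>0$, let $\X_\rho$ be the projection of the part of that set in the closed ball of radius $1/\rho$. The sets $\X_\rho$ are compact and exhaust $\X$ as $\rho$ decreases to zero. Put $Q_\rho=\X_\rho\times\Sph$.

\emph{(a)} Consider the existential formula
\begin{equation}\label{eq:E}
\exists\zeta\in Q_\rho:\ \Theta_k(\zeta;\eta,\mathbf t).
\end{equation}
If $S_k$ meets $\X$, then by \eqref{eq:lift} the set $W_k$ meets $Q_\rho$ for all small $\rho$. By Lemma~\ref{lem:approx}, \eqref{eq:E} is true for successively small $\rho,\eta,\mathbf t$.

If $S_k$ does not meet $\X$, then $\dist(Q_\rho,W_k)>0$ for every $\rho$. This distance exceeds $2\eta$ for small $\eta$. By the same lemma, \eqref{eq:E} is false for successively small $\rho,\eta,\mathbf t$. Proposition~\ref{prop:small} now turns \eqref{eq:E}, in polynomial time, into an existential sentence that is true exactly when $S_k\cap\X\neq\emptyset$.

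For hardness, let $P_1,\dots,P_r$ be quadratic polynomials in $x$. Take $f=0$, and take as control vector fields all $P_j\,\partial/\partial x_i$. At a common zero of the $P_j$ all these fields vanish, and so do their brackets. At every other point they span $\R^n$. So for every $k$, including $\infty$, the set $S_k$ is the real zero set of $P_1,\dots,P_r$.

\emph{(b)} We have $r^*(\X)>k$ if and only if $\X$ meets $S_k\setminus S_\kappa$. Consider
\begin{equation}\label{eq:EA}
\exists(x,p)\in Q_\rho:\quad\Theta_k((x,p);\eta,\mathbf t)\ \wedge\ \forall\zeta'\in\bar B(x,\rho)\times\Sph:\ \neg\Theta_\kappa(\zeta';\eta,\mathbf t),
\end{equation}
where $\bar B(x,\rho)$ is the closed ball in $\R^n$. By Lemma~\ref{lem:approx}(a), this is an existential--universal formula of polynomial length. We apply Lemma~\ref{lem:approx}(b) with $Q=Q_\rho$ to both $k$ and $\kappa$.

Suppose that $x\in\X\cap(S_k\setminus S_\kappa)$, and choose $p\in\Sph$ with $(x,p)\in W_k$. For small $\rho$ we have $x\in\X_\rho$, and $\bar B(x,\rho)$ misses the closed set $S_\kappa$. For small $\eta$, the compact set $\bar B(x,\rho)\times\Sph$ is then at distance more than $2\eta$ from $W_\kappa$. So \eqref{eq:EA} is true for successively small $\rho,\eta,\mathbf t$.

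Suppose instead that $S_k\cap\X\subset S_\kappa$, and fix $\rho$. The points $(x,p)\in Q_\rho$ with $\dist(x,S_k\cap\X_\rho)\ge\rho$ form a compact set disjoint from $W_k$. (The distance to the empty set is infinite.) For small $\eta$, this compact set is at distance more than $2\eta$ from $W_k$. Now let $\mathbf t$ be successively small, and let $(x,p)\in Q_\rho$ satisfy $\Theta_k$. Then $\bar B(x,\rho)$ contains a point $x'\in S_k\cap\X_\rho\subset S_\kappa$. For some $p'\in\Sph$ we have $(x',p')\in Q_\rho\cap W_\kappa$, and this point satisfies $\Theta_\kappa$. So \eqref{eq:EA} is false for successively small $\rho,\eta,\mathbf t$.

Proposition~\ref{prop:small} gives the first assertion of (b). The second follows by bisection on $\{0,\dots,\kappa\}$. If $S_\infty\cap\X=\emptyset$, then $r^*(\X)>k$ means $S_k\cap\X\ne\emptyset$, and (a) applies.
\end{proof}

The proof gives Algorithm~\ref{alg}. It computes no Lie bracket and no real radical.

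\begin{algorithm}[ht]
\caption{(Testing accessibility on $\X$ and computing the index $r^*(\X)$)}\label{alg}
\begin{algorithmic}[1]
\State Build circuits for $\xi^jh_l$, $0\le j\le2n$, and compute $\kappa$ from \eqref{eq:kappa}
\State Decide the sentence obtained from \eqref{eq:E}, with $k=\kappa$, by Proposition~\ref{prop:small}
\State Report ``accessible from every point of $\X$'' if and only if that sentence is false
\State $k_-\gets0$, $k_+\gets\kappa$
\While{$k_-<k_+$}
 \State $k\gets\lfloor(k_-+k_+)/2\rfloor$
 \If{the sentence obtained from \eqref{eq:EA} by Proposition~\ref{prop:small} is true}
  \State $k_-\gets k+1$
 \Else
  \State $k_+\gets k$
 \EndIf
\EndWhile
\State \Return $r^*(\X)=k_-$
\end{algorithmic}
\end{algorithm}

\begin{remark}
According to the recent preprint \cite{OAI}, $\exists\forall\R$ lies in the counting hierarchy. That result would place all decision problems of Theorem~\ref{thm:main} there as well. None of our proofs uses it.
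\end{remark}

\subsection{Singular points of strong accessibility}

Strong accessibility from $x$ asks that the set reachable at each fixed positive time have an interior point. By \cite{SJ}, it holds if and only if the vectors $g_{w,l}(x)$ with $l\ge1$ span $\R^n$. Let $C_0^k$, $S_k^*$ and the strong accessibility index $l^*(\X)$ be defined like $C^k$, $S_k$ and $r^*(\X)$, but with $\Lambda=\{1,\dots,m\}$. The words $w$ still use all the letters $0,\dots,m$.

\begin{theorem}\label{thm:strong}
With $\Lambda=\{1,\dots,m\}$, Theorems~\ref{thm:structure}, \ref{thm:depth} and \ref{thm:main} hold for $C_0^k$, $S_k^*$ and $l^*$. In particular, $l^*(\R^n)\le(5nd)^n$, and deciding whether a polynomial system with rational coefficients is strongly accessible from every point is $\forall\R$-complete.
\end{theorem}

\begin{proof}
Apart from the hardness reduction, the proofs use only that $\Lambda$ is a nonempty subset of $\{0,\dots,m\}$. In that reduction $f=0$, so $S_k^*=S_k$.
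\end{proof}

\section{Non-polynomial systems}\label{sec:nonpoly}

Now let $g_0,\dots,g_m$ be analytic on an open set $\X\subset\R^n$. As in \cite{SKB}, we call the system \emph{immersible} into a polynomial system if there are an analytic map $T:\X\to\R^{n^*}$ with everywhere injective differential, and polynomial vector fields $\hat g_i$, such that $dT\,g_i=\hat g_i\circ T$. A hat marks the objects that belong to the polynomial system.

\begin{theorem}
Suppose that \eqref{eq:sys} is immersed by $T$ into a polynomial system of degree at most $d$ on $\R^{n^*}$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:depth} holds on compact subsets of $\X$, with $\kappa(n^*,d)$ in place of $\kappa$. In particular, $r^*(\X)\le(5n^*d)^{n^*}$.
\item[(b)] Suppose that the $\hat g_i$ are given by circuits with rational constants, and that
\[
Q=\{(T(x),p):x\in\X,\ p\in\operatorname{im}dT(x),\ |p|=1\}
\]
is given by an existential formula with rational coefficients. Then deciding accessibility from every point of $\X$ is in $\forall\R$.
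\end{enumerate}
The same holds for strong accessibility.
\end{theorem}

\begin{proof}
Brackets of $T$-related vector fields are $T$-related, so $dT\,g_{w,l}=\hat g_{w,l}\circ T$. Part (a) follows from Theorem~\ref{thm:depth}, applied on $T(\mathcal K)$, and from the injectivity of $dT$.

For (b), $x$ is singular exactly when $\hat C^\infty(T(x))$ is a proper subspace of $\operatorname{im}dT(x)$, that is, when it is orthogonal to a unit vector of that space. So a singular point exists if and only if $Q$ meets $\hat W_{\kappa(n^*,d)}$. Write $Q$ as the projection of a real algebraic set, and let $Q_\rho$ be the projection of the part of that set in the closed ball of radius $1/\rho$. The argument for \eqref{eq:E} applies without change. For strong accessibility, take $\Lambda=\{1,\dots,m\}$.
\end{proof}

\begin{example}
Suppose that the state is $(x,\theta)$ and that the vector fields are polynomials with rational coefficients in $x$, $\cos\theta_j$ and $\sin\theta_j$, as for the unicycle or a car with trailers. The map $T(x,\theta)=(x,\cos\theta,\sin\theta)$ immerses the system into a polynomial one. The set $Q$ is the unit tangent bundle of a product of an affine space and circles, and it is defined by quadratic equations. So accessibility from every point is in $\forall\R$ for this class.
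\end{example}

\section{Conclusion}

The rank test for a polynomial system can need exponentially deep brackets, but the set on which it fails is described, at every depth, by $2n$ derivatives and one scaling parameter. For rational coefficients, this shows that deciding accessibility, or strong accessibility, from every point is $\forall\R$-complete. It also gives the exact index by bisection. For $n\ge2$, the largest index of a system of degree at most $d$ lies between $d^n$ and $(5nd)^n$.

Three questions remain open. We do not know whether the factor $n^n$ is necessary. For accessibility from one given rational point we have proved membership in $\forall\R$, but no hardness. For the comparison $r^*>k$ we have proved membership in $\exists\forall\R$, but not completeness.

\appendix
\section{Appendix}

The facts collected here are known. We include the short arguments for those that we need in a particular form.

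\begin{proposition}\label{prop:divisor}
Let $A$ be a finitely generated $\C$-algebra without zero divisors, let $0\ne\eps\in A$, and let $\fq$ be a prime ideal that is minimal over $\eps A$.
\begin{enumerate}
\item[(i)] We have $\dim A/\fq=\dim A-1$, and there is a divisorial valuation ring $(O,\fn)$ of $\Frac A$ with $A\subset O$ and $\fn\cap A=\fq$.
\item[(ii)] \cite{Sei} Every derivation $D$ of $A$ with $D\eps=0$ maps $\fq$ into itself.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Krull's principal ideal theorem, $\fq$ has height one. Localize the normalization of $A$, which is finite over $A$, at a prime above $\fq$.

(ii) The derivation acts on the local ring $A_\fq/\eps A_\fq$, whose maximal ideal is nilpotent. For $a\in\fq$, let $r\ge1$ be least with $a^r=0$ in this ring. Then $ra^{r-1}Da=0$, so $Da$ is not a unit there. Hence $Da\in\fq$.
\end{proof}

\begin{proposition}\label{prop:closure}
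Let $L\subset F$ be fields of characteristic zero, and let $\bar L$ be the algebraic closure of $L$ in $F$. A derivation of $F$ that maps $L$ into $\bar L$ preserves $\bar L$.
\end{proposition}

\begin{proof}
For $a\in\bar L$, apply the derivation to the equation $P(a)=0$, where $P$ is the minimal polynomial of $a$ over $L$, and divide by $P'(a)\ne0$.
\end{proof}

\begin{proposition}[Bihomogeneous B\'ezout bound \cite{MS}]\label{prop:bezout}
Consider $r+s$ polynomial equations on $\C^r\times\C^s$, the $a$-th having degree at most $d_a$ in the first group of variables and at most $d_a'$ in the second. The number of isolated solutions is at most the coefficient of $\alpha^r\beta^s$ in $\prod_a(d_a\alpha+d_a'\beta)$.
\end{proposition}

Order the monomials in $t_1,\dots,t_L$ lexicographically, comparing the exponents of $t_L$ first and those of $t_1$ last. By induction on $L$, a nonzero real polynomial has, for successively small $t_1,\dots,t_L$, the sign of the coefficient of its least monomial.

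\begin{proposition}[cf.\ \cite{Koi,BC}]\label{prop:small}
Let $\Psi(t_1,\dots,t_L)$ be an existential, respectively existential--universal, formula with rational coefficients. One can construct in polynomial time a sentence of the same type that is true if and only if $\Psi$ holds for successively small $t_1,\dots,t_L$.
\end{proposition}

\begin{proof}
We use quantifier elimination for at most two blocks \cite{Ren}, \cite[Chapter~14]{BPR}. There is an absolute integer constant $c$ such that, if $\Psi$ has length $s\ge2$ and $\Delta=2^{s^c}$, then $\Psi$ is equivalent to a Boolean combination of sign conditions on nonzero integer polynomials of degree at most $\Delta$, with coefficients of modulus at most $2^\Delta$. Only the existence of these polynomials is needed.

Put $q=4\Delta$ and $t_j^0=2^{-q^j}$. At $t^0$, the monomial $t^\alpha$ has the value $2^{-q\nu(\alpha)}$, where $\nu(\alpha)=\sum_j\alpha_jq^{j-1}$. Since all $\alpha_j\le\Delta<q$, the integers $\nu(\alpha)$ are distinct and are ordered like the monomials. As $2^\Delta\sum_{i\ge1}2^{-qi}<1$, the term with the least monomial outweighs all the others together. So each polynomial has the same sign at $t^0$ as for successively small $t$, and the required sentence is $\Psi(t^0)$.

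The numbers $t_j^0$ arise from $1/2$ by $L\log_2q$ successive squarings. They are therefore defined by polynomially many quadratic equations, whose variables can be added to the leading existential block.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SJ} H.~J. Sussmann, V.~Jurdjevic, Controllability of nonlinear systems, J. Differential Equations 12 (1972) 95--116.

\bibitem{SKB} M.~A. Sarafrazi, \"U.~Kotta, Z.~Bartosiewicz, Finite determination of accessibility and geometric structure of singular points for nonlinear systems, arXiv:1908.02905 (2019).

\bibitem{Risler} J.-J. Risler, A bound for the degree of nonholonomy in the plane, Theoret. Comput. Sci. 157 (1996) 129--136.

\bibitem{Gab95} A.~Gabrielov, Multiplicities of zeroes of polynomials on trajectories of polynomial vector fields and bounds on degree of nonholonomy, Math. Res. Lett. 2 (1995) 437--451.

\bibitem{GJR} A.~Gabrielov, F.~Jean, J.-J. Risler, Multiplicity of polynomials on trajectories of polynomial vector fields in $\C^3$, Banach Center Publ. 44 (1998).

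\bibitem{Gab99} A.~Gabrielov, Multiplicity of a zero of an analytic function on a trajectory of a vector field, in: The Arnoldfest, Amer. Math. Soc., 1999, pp. 191--200; arXiv:math/9702229.

\bibitem{Bin} G.~Binyamini, Multiplicity estimates: a Morse-theoretic approach, Duke Math. J. 165 (2016) 95--128.

\bibitem{NY} D.~Novikov, S.~Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, Ann. Inst. Fourier 49 (1999) 563--609.

\bibitem{Cle} L.~Clemente, Weighted basic parallel processes and combinatorial enumeration, CONCUR 2024; arXiv:2407.03638.

\bibitem{Son} E.~D. Sontag, Controllability is harder to decide than accessibility, SIAM J. Control Optim. 26 (1988) 1106--1118.

\bibitem{HS} C.~Huneke, I.~Swanson, Integral Closure of Ideals, Rings, and Modules, Cambridge University Press, 2006.

\bibitem{Sus} H.~J. Sussmann, Single-input observability of continuous-time systems, Math. Systems Theory 12 (1979) 371--393.

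\bibitem{Koi} P.~Koiran, The real dimension problem is $\mathrm{NP}_\R$-complete, J. Complexity 15 (1999) 227--238.

\bibitem{BC} P.~B\"urgisser, F.~Cucker, Exotic quantifiers, complexity classes, and complete problems, Found. Comput. Math. 9 (2009) 135--170.

\bibitem{Ren} J.~Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I--III, J. Symbolic Comput. 13 (1992) 255--352.

\bibitem{SS} M.~Schaefer, D.~\v{S}tefankovi\v{c}, Fixed points, Nash equilibria, and the existential theory of the reals, Theory Comput. Syst. 60 (2017) 172--193.

\bibitem{OAI} OpenAI, Existential--universal real sentences in the counting hierarchy, preprint, October 2026, github.com/openai/math.

\bibitem{Sei} A.~Seidenberg, Differential ideals in rings of finitely generated type, Amer. J. Math. 89 (1967) 22--42.

\bibitem{MS} A.~Morgan, A.~Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput. 24 (1987) 101--113.

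\bibitem{BPR} S.~Basu, R.~Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\end{thebibliography}
\end{document}
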